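\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Certified Recurrent Networks: Horizon-Free Approximation\\ with Square-Root Entropy Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward networks with a Lipschitz certificate can approximate every Lipschitz map without increasing its Lipschitz constant. Recurrent networks must also be causal, and the direct extension of this result multiplies the constant by the square root of the horizon. This paper shows that the loss is controlled by the metric entropy of the outputs. Suppose that the data have incremental $\ell_2$ gain one, and that the output sequences have norm at most $\kappa\eta$ and are covered by $N$ balls of radius $\eta$. Then a recurrent ReLU network with spectrally bounded weights attains uniform error $O(\eta)$ with certified gain $O(\sqrt{\log N\log\kappa}\,(\log\log\kappa)^{3/2})$, for every horizon, dimension and bounded input set. A lower bound for all causal models matches this up to doubly logarithmic factors. In particular, fitting $n$ trajectories to any fixed relative accuracy requires gain $\Theta(\sqrt{\log n})$ in the worst case, and certified networks attain this order. The proof decomposes the dual of the certificate into Schur complements and bounds each increment by the error of a Gaussian filter.
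\end{abstract}

\section{Introduction}

Sequence models are increasingly placed in feedback loops and signal-processing pipelines, where small input disturbances must not cause large output changes. The standard measure of this sensitivity is the Lipschitz constant of the map between sequences, also called the incremental $\ell_2$ gain. A bound on the gain certifies robustness to perturbations and, through the small-gain theorem, the stability of interconnections.

Several architectures enforce such a bound by construction. For feedforward networks, the semidefinite programming (SDP) certificate of \citet{fazlyab} has a direct parameterization \citep{wang}. Sequence models include recurrent equilibrium networks \citep{revay}, robust recurrent deep networks \citep{barbara} and Lipschitz state-space models \citep{yoshino}. Their certificates are dissipation inequalities \citep{willems} with a quadratic storage function. The gain is usually prescribed before training, so one needs to know how large it must be for the model class to fit the data.

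For feedforward networks, this question goes back to \citet{anil} and was recently answered. Lipschitz data extend to the whole space without loss \citep{kirszbraun}, and norm-constrained networks approximate the extension \citep{goujon,murari}. For sequences, this argument breaks down because the extension may use future inputs. Recurrent equilibrium networks approximate fading-memory systems \citep{revay}, but that statement does not bound the gain of the approximant. Applying the feedforward theorems separately at each of $T$ time steps gives the bound $\sqrt T$, which is of little use on long sequences. We know of no published bound that is independent of the horizon.

Related questions in metric geometry concern the loss in extending Lipschitz maps between other spaces \citep{jl,ball,leenaor}. Those results involve one pair of metrics. In the sequential problem, every time step has its own pair, and a single map must respect all of them.

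\subsection{Contributions}

This paper determines the required gain up to doubly logarithmic factors. It is $\sqrt{\log N\log\kappa}$, where $N$ is the covering number of the outputs at the target accuracy and $\kappa$ is the ratio of the output norm to that accuracy. The upper bound, Theorem~\ref{th:main}, uses a recurrent network whose cell is a plain ReLU network with spectral norms at most one. The lower bound, Theorem~\ref{th:multi}, holds for every causal map, with or without a certificate.

For $n$ trajectories at fixed relative accuracy, the bounds agree up to constants and give $\Theta(\sqrt{\log n})$ (Corollary~\ref{co:n}). Thus, in the worst case, requiring a quadratic certificate costs only a constant factor beyond requiring causality. Section~\ref{sec:other} also treats low-dimensional inputs, sparse outputs, and fitting to arbitrary precision on token sequences.

The proof uses several established tools. The duality between Euclidean distances and graph Laplacians follows \citet{llr}, and resolvents of Markov chains were used for Lipschitz extension by \citet{ball}. The filtering estimate combines the two-point method of \citet{lecam}, the relation between information and estimation \citep{duncan,gsv}, and the covering bound of \citet{yangbarron}. The main new step is a maximal inequality for decreasing sequences of Laplacians. It provides vertex weights that work at all times simultaneously.

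\section{SDP Formulation}

Fix a horizon $T$. Inputs lie in $(\R^d)^T$ and outputs in $(\R^m)^T$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_t^2=\sum_{s\le t}|x_s|^2$, and $\|x\|=\|x\|_T$. Logarithms are natural unless a base is given, and $c,C$ denote positive absolute constants.

A map $F$ on a set $S$ of input sequences has \emph{gain at most $\gamma$} if
\begin{equation}\label{eq:gain}
\|F(x)-F(x')\|_t\le\gamma\|x-x'\|_t\qquad\text{for all }x,x'\in S,\ t\le T.
\end{equation}
When $S$ is the whole space, this says that $F$ is causal and $\gamma$-Lipschitz. Any data recorded from such a system satisfy \eqref{eq:gain}.

A \emph{$\gamma$-certified recurrent network} is a map $G:x\mapsto y$ of the form
\[
(s_t,y_t)=\mathcal N(s_{t-1},\gamma x_t).
\]
Here $s_0$ is fixed, and $\mathcal N$ is a feedforward ReLU network, with biases, whose weight matrices have spectral norm at most one. Writing $\Delta$ for the difference between two runs, we have
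\begin{equation}\label{eq:diss}
|\Delta s_t|^2+|\Delta y_t|^2\le|\Delta s_{t-1}|^2+\gamma^2|\Delta x_t|^2 .
\end{equation}
Summing over time shows that $G$ has gain at most $\gamma$ on the whole input space.

\begin{theorem}\label{th:main}
Let $N\ge2$, $\kappa\ge16$ and $\eta>0$. Let $F$ have gain at most one on a bounded set $S$. Suppose that $\|F(x)\|\le\kappa\eta$ on $S$ and that $F(S)$ is covered by $N$ balls of radius $\eta$. Then there is a $\gamma$-certified recurrent network $G$ with
\[
\sup_{x\in S}\|G(x)-F(x)\|\le74\eta,\qquad
\gamma\le C\sqrt{\log N\,\log\kappa}\;(\log\log\kappa)^{3/2}.
\]
\end{theorem}

Until Section~\ref{sec:net}, let $S=\{x^1,\dots,x^n\}$ be finite, with $y^i=F(x^i)$. We regard $x_t$ and $y_t$ as functions on $V=\{1,\dots,n\}$, so that $x_t(i)=x^i_t$. For a pair $i,j$ we write $\Delta f=f(i)-f(j)$, and we set $d_t(i,j)=\|x^i-x^j\|_t$.

Functions $g_t:V\to\R^m$ have a \emph{storage of gain $\gamma$} if there are maps $s_t$ from $V$ to a Euclidean space, with $s_0$ constant, such that all pairs satisfy
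\begin{equation}\label{eq:storage}
|\Delta s_t|^2+|\Delta g_t|^2\le|\Delta s_{t-1}|^2+\gamma^2|\Delta x_t|^2,\qquad t=1,\dots,T.
\end{equation}
These constraints are linear in the Gram matrices of the $s_t$ and convex quadratic in $g$. Finding such a $g$ close to $y$ is therefore an SDP.

To state its dual, call a symmetric nonnegative matrix $w$ on $V$ a \emph{graph}. The \emph{degree} of $i$ is $\sum_jw_{ij}$. For a vector-valued function $f$ and positive vertex weights $\nu$, define
\begin{gather*}
\En_w(f)=\frac12\sum_{i,j}w_{ij}|f(i)-f(j)|^2,\qquad
\|f\|_\nu^2=\sum_i\nu_i|f(i)|^2,\\
Q_{w,\nu}(f)=\min_g\big\{\En_w(g)+\|f-g\|_\nu^2\big\}.
\end{gather*}
We write $\nu(U)=\sum_{i\in U}\nu_i$. A \emph{chain} is a sequence of graphs $w_1,\dots,w_T$ such that $\En_{w_{t+1}}(f)\le\En_{w_t}(f)$ for every real $f$, and hence for every vector-valued $f$. Individual edge weights need not decrease. The \emph{input energy} of the chain is
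\[
E=\sum_{t=1}^T\En_{w_t}(x_t).
\]

\begin{lemma}\label{lm:dual}
Suppose that every chain and every positive $\mu$ satisfy
\begin{equation}\label{eq:dual}
\sum_tQ_{w_t,\mu}(y_t)\le\gamma^2E+\rho^2\mu(V).
\end{equation}
Then some $g$ has a storage of gain $\gamma$ and satisfies $\sum_t|g_t(i)-y_t(i)|^2\le\rho^2$ for every $i$.
\end{lemma}

\begin{proof}
Normalize $s_t(1)=0$, and use $g$ and the Gram matrices of the $s_t$ as variables. Let $\varphi$ be the largest difference between the left and right sides among the constraints \eqref{eq:storage} and the error constraints. Its sublevel sets are compact, so it attains its minimum.

Suppose that this minimum is positive. By the theorem of alternatives for convex inequalities \citep{fgh}, there are graphs $w_t$ and weights $\mu\ge0$ for which
\[
\sum_t\Big[\En_{w_t}(s_t)-\En_{w_t}(s_{t-1})+\En_{w_t}(g_t)+\|g_t-y_t\|_\mu^2\Big]-\gamma^2E-\rho^2\mu(V)
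\]
has a positive infimum. For $1\le t<T$, the variable $s_t$ appears only in $\En_{w_t}(s_t)-\En_{w_{t+1}}(s_t)$. This term must be nonnegative, since $s_t$ can be rescaled. Thus the graphs form a chain.

Setting $s=0$ and minimizing over $g$ now gives a strict violation of \eqref{eq:dual}. The violation persists after adding a small positive number to each $\mu_i$, which is a contradiction.
\end{proof}

\section{Schur Complement Decomposition}

This section proves \eqref{eq:dual} under the assumptions of Theorem~\ref{th:main}. We fix a chain with input energy $E$ and put $H=\log N$. The left side of \eqref{eq:dual} will be split into about $\log\kappa$ increments. Each increment is governed by graphs with short edges, whose degrees are bounded by weights that do not depend on time.

\subsection{Block Elimination}

The form $Q_{w,\nu}$ is the Schur complement obtained by eliminating the block $g$. Define
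\[
(Lf)(i)=\frac1{\nu_i}\sum_jw_{ij}\big(f(i)-f(j)\big),\qquad P=(I+L)^{-1}.
\]

\begin{lemma}\label{lm:schur}
The matrix $P$ is stochastic, $\nu_iP(i,j)=\nu_jP(j,i)$, and
\begin{gather}
Q_{w,\nu}(f)=\langle f,(I-P)f\rangle_\nu=\frac12\sum_{i,j}\nu_iP(i,j)|f(i)-f(j)|^2,\label{eq:Q}\\
Q_{w,\nu}(f)-Q_{w,\nu/8}(f)\le7\,\|(I-P)f\|_\nu^2.\label{eq:band}
\end{gather}
Moreover, $Q_{w,\nu}(f)\le\min\{\En_w(f),\|f\|_\nu^2\}$, and $Q_{w,\nu}$ is nondecreasing in $\nu$ and in the form $\En_w$.
\end{lemma}

\begin{proof}
The last sentence follows from the definition of $Q$. The matrix $I+L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and it fixes the constants.

The operator $L$ is self-adjoint on $\ell_2(\nu)$, with $\langle f,Lf\rangle_\nu=\En_w(f)\ge0$. The minimizer defining $Q$ is $g=Pf$, which gives \eqref{eq:Q}. In the same way, $Q_{w,\nu/8}(f)=\langle f,L(I+8L)^{-1}f\rangle_\nu$. Hence \eqref{eq:band} follows by diagonalizing $L$ and using
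\[
\frac{z}{1+z}-\frac{z}{1+8z}=\frac{7z^2}{(1+z)(1+8z)}\le7\Big(\frac z{1+z}\Big)^2,\qquad z\ge0.\qedhere
\]
\end{proof}

\subsection{Weight Selection}

Let $P_t^\nu$ be the matrix $P$ associated with $(w_t,\nu)$. The probability of a step longer than $r$ is
\[
p_t^\nu(i,r)=\sum_{j:\ d_t(i,j)>r}P^\nu_t(i,j).
\]
Long steps may occur at different vertices at different times. The next lemma bounds the total weight of these vertices with no dependence on $T$.

\begin{lemma}\label{lm:max}
For positive $\nu$, $r>0$ and $0<\epsilon\le1/4$,
\[
\nu\big(\{i:\ \max_tp_t^\nu(i,r)\ge\epsilon\}\big)\le\frac{8E}{\epsilon^2r^2}.
\]
\end{lemma}

\begin{proof}
Call the set $U$. For $i\in U$, choose a time $t(i)$ with $p^\nu_{t(i)}(i,r)\ge\epsilon$, and put $t(i)=\infty$ for $i\notin U$. Let $\lambda=\epsilon/2$ and define
\[
a_t(i)=1-\lambda\one[t(i)\le t],\qquad k_t(i,j)=\exp\big(-d_t(i,j)^2/r^2\big).
\]
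The Gaussian kernel is positive semidefinite, so there are unit vectors $\Phi_t(i)$ with inner products $k_t(i,j)$. The function $W_t=a_t\Phi_t$ has squared distances
\[
D_t(i,j)=\big(a_t(i)-a_t(j)\big)^2+2a_t(i)a_t(j)\big(1-k_t(i,j)\big),\qquad D_0=0.
\]
The forms $Q_t=Q_{w_t,\nu}$ decrease in $t$, and $W_0$ is constant. Therefore,
\begin{equation}\label{eq:tele}
\sum_t\big[Q_t(W_t)-Q_t(W_{t-1})\big]\ge Q_T(W_T)\ge0.
\end{equation}

Fix $t$ and write $\chi_i=\one[t(i)=t]$. From time $t-1$ to time $t$, the terms of $D_t$ change as follows.
\begin{itemize}
\item The term $(a(i)-a(j))^2$ increases by at most $\lambda^2(\chi_i+\chi_j)$.
\item The kernel decreases by $k_{t-1}-k_t\le|\Delta x_t|^2/r^2$.
\item The product $a(i)a(j)$ decreases by $\lambda\chi_ia_{t-1}(j)+\lambda\chi_ja_t(i)\ge\lambda(1-\lambda)(\chi_i+\chi_j)$.
\end{itemize}
If $d_t(i,j)>r$, then $2(1-k_t)(1-\lambda)\ge\frac74(1-e^{-1})>1$. Consequently,
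\[
D_t(i,j)-D_{t-1}(i,j)\le\frac{2|\Delta x_t|^2}{r^2}+(\chi_i+\chi_j)\big(\lambda^2-\lambda\one[d_t(i,j)>r]\big).
\]
Multiply by $\frac12\nu_iP_t^\nu(i,j)$ and sum over $i,j,t$. By \eqref{eq:Q} and \eqref{eq:tele},
\[
0\le\frac2{r^2}\sum_tQ_t(x_t)+\sum_{i\in U}\nu_i\big(\lambda^2-\lambda p^\nu_{t(i)}(i,r)\big)\le\frac{2E}{r^2}-\frac{\epsilon^2}4\nu(U).\qedhere
\]
\end{proof}

A vertex with large weight rarely moves. We can therefore suppress long steps everywhere by adding weight, and Lemma~\ref{lm:max} limits the amount that is needed.

\begin{lemma}\label{lm:weights}
For positive $\mu$, $r>0$ and an integer $q\ge0$, there is $\nu\ge\mu$ such that
\begin{gather}
p_t^\nu(i,2^lr)\le2^{-l}/4\qquad\text{for all }i,\ t\text{ and }l=0,\dots,q,\label{eq:tails}\\
\nu(V)\le\mu(V)+128(q+1)E/r^2.\label{eq:mass}
\end{gather}
\end{lemma}

\begin{proof}
Let $\psi_i(\nu)=\max_{t}\max_{0\le l\le q}2^lp_t^\nu(i,2^lr)$, which is continuous in positive $\nu$. Applying \eqref{eq:Q} to the indicator $\delta_i$ of $i$ gives
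\[
1-P_t^\nu(i,i)=Q_{w_t,\nu}(\delta_i)/\nu_i\le\En_{w_1}(\delta_i)/\nu_i.
\]
Thus there is $M>\max_i\mu_i$ such that $\nu_i=M$ implies $\psi_i(\nu)<1/4$, whatever the other weights are.

On the box $\prod_i[\mu_i,M]$, consider the map that replaces each $\nu_i$ by the projection of $\nu_i+\psi_i(\nu)-1/4$ onto $[\mu_i,M]$. Brouwer's theorem gives a fixed point $\nu$. By the choice of $M$, no coordinate of $\nu$ equals $M$. Hence $\psi_i(\nu)\le1/4$ for all $i$, which is \eqref{eq:tails}.

Equality holds whenever $\nu_i>\mu_i$. Each such vertex satisfies $\max_tp_t^\nu(i,2^lr)=2^{-l}/4$ for some $l$. By Lemma~\ref{lm:max}, the vertices with a given $l$ have total weight at most $128E/r^2$. Summing over $l$ proves \eqref{eq:mass}.
\end{proof}

\subsection{Filtering Bound}

We use the following identity, with mutual information measured in nats.

\begin{theorem}[\citealp{gsv}]\label{th:gsv}
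Let $Y$ be a random vector with finite second moment, and let $\xi$ be an independent standard Gaussian vector. Put $\mathrm{mmse}(u)=\Ex|Y-\Ex[Y\mid\sqrt uY+\xi]|^2$. This function is nonincreasing, and
\[
I(Y;\sqrt sY+\xi)=\frac12\int_0^s\mathrm{mmse}(u)\,du.
\]
\end{theorem}

In particular, the mean squared error of estimating $Y$ from $Y+r\xi$ is at most $2r^2I(Y;Y+r\xi)$.

\begin{lemma}\label{lm:filter}
Let $v_1,\dots,v_T$ be graphs in which each vertex $i$ has degree at most $\nu_i$. Suppose that $d_t(i,j)\le r$ on every edge of $v_t$. Then
\[
\sum_t\En_{v_t}(y_t)\le4(2r^2H+\eta^2)\,\nu(V).
\]
\end{lemma}

\begin{proof}
Draw a vertex $A$ with law $\nu/\nu(V)$. Observe $Z_t=y_t(A)+r\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Define
\[
m_t=\Ex[y_t(A)\mid Z_{\le t}],\qquad b_t(i)=\Ex\big[|y_t(i)-m_t|^2\,\big|\,A=i\big].
\]

Let $(i,j)$ be an edge of $v_t$. Since $F$ has gain at most one, $\|y^i-y^j\|_t\le r$. The densities $\pi_i,\pi_j$ of $Z_{\le t}$ given $A=i$ and $A=j$ therefore have relative entropy at most $1/2$. Pinsker's inequality gives $\int\min(\pi_i,\pi_j)\ge1/2$. Also, $|y_t(i)-m_t|^2+|y_t(j)-m_t|^2\ge\frac12|\Delta y_t|^2$ pointwise. Thus $|\Delta y_t|^2\le4(b_t(i)+b_t(j))$, and the degree bound yields
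\[
\En_{v_t}(y_t)\le4\sum_i\nu_ib_t(i)=4\nu(V)\,\Ex|y_t(A)-m_t|^2 .
\]

Apply Theorem~\ref{th:gsv} conditionally on $Z_{<t}$. The chain rule gives
\[
\sum_t\Ex|y_t(A)-m_t|^2\le2r^2\sum_tI(A;Z_t\mid Z_{<t})=2r^2I(A;Z_{\le T}).
\]
Finally, let $\pi$ be the uniform mixture of the $N$ Gaussians with covariance $r^2I$ whose means are the centers of the covering balls. Each conditional law of $Z_{\le T}$ has relative entropy at most $\log N+\eta^2/(2r^2)$ with respect to $\pi$. The mutual information is at most the average of these relative entropies, which completes the proof.
\end{proof}

\subsection{Summation over Scales}

\begin{proposition}\label{pr:main}
Let $J=\lceil\log_2\kappa\rceil$ and $q=\lceil\log_2(14J)\rceil$. Then \eqref{eq:dual} holds with
\[
\rho=73\eta,\qquad\gamma^2=7\cdot10^5\,(J+1)(q+1)^3H.
\]
\end{proposition}

\begin{proof}
\textbf{Choice of weights.} For $k=0,\dots,J$, let
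\[
\eta_k=2^k\eta,\qquad r_k=\frac{\eta_k}{(q+1)\sqrt H}.
\]
Apply Lemma~\ref{lm:weights} to $(\mu,r_0)$ to obtain $\nu^0$. For $k\ge1$, apply it to $(\nu^{k-1}/8,r_k)$ to obtain $\nu^k$. Put
\[
M_k=\eta_k^2\,\nu^k(V),\qquad R_k=\sum_tQ_{w_t,\nu^k}(y_t),\qquad E'=128(q+1)^3HE.
\]
By \eqref{eq:mass}, $M_0\le\eta^2\mu(V)+E'$ and $M_k\le M_{k-1}/2+E'$. Hence
\begin{equation}\label{eq:M}
\sum_{k=0}^JM_k\le2\eta^2\mu(V)+2(J+1)E'.
\end{equation}
The left side of \eqref{eq:dual} is at most $R_0$. At the last scale,
\[
R_J\le\sum_t\|y_t\|^2_{\nu^J}\le\kappa^2\eta^2\nu^J(V)\le M_J.
\]

\medskip\noindent\textbf{One increment.} Fix $k<J$, and write $\nu=\nu^k$, $r=r_k$ and $P_t=P_t^\nu$. At time $t$, divide the pairs into the following classes. Class $0$ has $d_t\le r$. For $1\le l\le q$, class $l$ has $2^{l-1}r<d_t\le2^lr$. Class $\infty$ contains the remaining pairs. Then
\[
(I-P_t)y_t=\sum_{l=0}^qu_{l,t}+u_{\infty,t},\qquad
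u_{l,t}(i)=\sum_{j:\ (i,j)\text{ in class }l}P_t(i,j)\big(y_t(i)-y_t(j)\big).
\]

For $l\le q$, let $v_{l,t}$ be the restriction of the graph $\nu_iP_t(i,j)$ to class $l$. By \eqref{eq:tails}, each row of $P_t$ gives this class mass at most $2^{-l}$. Thus the degrees of $v_{l,t}$ are at most $2^{-l}\nu_i$, and Cauchy--Schwarz gives $\|u_{l,t}\|_\nu^2\le2^{1-l}\En_{v_{l,t}}(y_t)$. Lemma~\ref{lm:filter}, with weights $2^{-l}\nu$ and radius $2^lr$, yields
\[
\sum_t\|u_{l,t}\|_\nu^2\le8\big(2r^2H+4^{-l}\eta^2\big)\nu(V).
\]
By the triangle inequality,
\[
\sum_t\Big\|\sum_{l=0}^qu_{l,t}\Big\|_\nu^2\le8\big(\sqrt{2H}\,(q+1)r+2\eta\big)^2\nu(V)\le8(\sqrt2+2)^2M_k\le94M_k.
\]

Class $\infty$ has row mass at most $2^{-q}/4$. Cauchy--Schwarz and \eqref{eq:Q} give $\sum_t\|u_{\infty,t}\|_\nu^2\le2^{-q}R_k/2$. Since $\nu^{k+1}\ge\nu/8$, inequality \eqref{eq:band} now implies
\begin{equation}\label{eq:rec}
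R_k-R_{k+1}\le7\big(188M_k+2^{-q}R_k\big)\le1316M_k+\frac{R_k}{2J}.
\end{equation}

\medskip\noindent\textbf{Conclusion.} Iterate \eqref{eq:rec}, using $(1-\frac1{2J})^J\ge\frac12$ and $R_J\le M_J$. With \eqref{eq:M}, this gives
\[
R_0\le2632\sum_{k=0}^JM_k\le5264\,\eta^2\mu(V)+5264\cdot128\,(J+1)(q+1)^3HE.
\]
The claim follows because $5264<73^2$ and $5264\cdot128<7\cdot10^5$.
\end{proof}

\section{Network Construction}\label{sec:net}

Once a storage is known, only a static approximation problem remains.

\begin{theorem}[\citealp{goujon}, Theorem 1]\label{th:goujon}
Let $f$ be a map between Euclidean spaces that is $1$-Lipschitz on a compact set, and let $\delta>0$. Some ReLU network, all of whose weight matrices have spectral norm at most one, approximates $f$ within $\delta$ on that set.
\end{theorem}

\begin{lemma}\label{lm:net}
If $g$ has a storage of gain $\gamma$, then for every $\delta>0$ there is a $\gamma$-certified recurrent network $G$ with $\sum_t|G(x^i)_t-g_t(i)|^2\le\delta^2$ for all $i$.
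\end{lemma}

\begin{proof}
Add a clock $c_t=M2^{-t}$ to the state, and consider the finitely many assignments
\[
\big(c_{t-1},\,s_{t-1}(i),\,\gamma x_t(i)\big)\longmapsto\big(c_t,\,s_t(i),\,g_t(i)\big).
\]
For two assignments at the same time, \eqref{eq:storage} shows that the distance does not increase. For two different times, the clock difference is halved, while all other coordinates are bounded independently of $M$. For large $M$, the assignments therefore define a $1$-Lipschitz map.

Approximate this map within $\delta T^{-3/2}$ by a network $\mathcal N$ from Theorem~\ref{th:goujon}, and start from $(c_0,s_0)$. Since $\mathcal N$ is $1$-Lipschitz, induction bounds the joint state and output error at time $t$ by $t\delta T^{-3/2}$. Summing the squares proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\gamma$ from Proposition~\ref{pr:main}. It satisfies the stated bound and does not depend on $S$. Choose a finite subset of $S$ that is $\eta/(2\gamma+2)$-dense. Proposition~\ref{pr:main} and Lemmas~\ref{lm:dual} and~\ref{lm:net} give a $\gamma$-certified network with error at most $73\eta+\eta/2$ on this subset. Since $G-F$ is $(\gamma+1)$-Lipschitz on $S$, the error on $S$ is at most $74\eta$.
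\end{proof}

\section{Lower Bounds}

In this section, $G$ is any map with gain at most $\gamma$ on the whole input space. No architecture or certificate is assumed.

\subsection{Number of Trajectories}

The first construction adapts the adversary of mistake-bound learning \citep{littlestone}. A small perturbation erases the identity of a trajectory, after which the model must predict each bit before seeing it.

\begin{proposition}\label{pr:single}
For every $K\ge1$, there are $n=2^K$ trajectories with scalar inputs and outputs, gain at most one and output norm $\sqrt K$, with the following property. If $G$ has error at most $\epsilon\sqrt K$ on each of them, then $\gamma\ge(1-\epsilon)\sqrt{K/2}$.
\end{proposition}

\begin{proof}
Index both the trajectories and the first $n$ time steps by $a\in\{\pm1\}^K$. During these steps, the output is zero, and $x^a$ is $\sqrt2$ at step $a$ and zero elsewhere. At time $n+h$, for $1\le h\le K$, the input is $a_{h-1}$ and the output is $a_h$, where $a_0=0$. For $a\ne a'$,
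\[
\|y^a-y^{a'}\|_{n+h}^2\le4+\sum_{s<h}|a_s-a'_s|^2=\|x^a-x^{a'}\|_{n+h}^2,
\]
so the gain is at most one.

Let $z^a$ be $x^a$ with its first $n$ entries set to zero. By causality, $G(z^a)_{n+h}$ depends only on $a_1,\dots,a_{h-1}$. We can thus choose the bits successively so that $a_hG(z^a)_{n+h}\le0$. For this $a$,
\[
\sqrt K\le\|G(z^a)-y^a\|\le\gamma\|z^a-x^a\|+\epsilon\sqrt K=\sqrt2\,\gamma+\epsilon\sqrt K.\qedhere
\]
\end{proof}

\subsection{Accuracy}

The same loss can be forced at many scales along a single line of inputs, and the losses add.

\begin{theorem}\label{th:multi}
Let $N\ge16$ and $296\le\kappa\le2^{\sqrt N}$. There are $\eta>0$, a finite set $S$ and a map $F$ with scalar outputs that satisfy the assumptions of Theorem~\ref{th:main}, such that every $G$ with error at most $74\eta$ on $S$ has
\[
\gamma^2\ge c\,\log N\,\Big(1+\frac{\log\kappa}{\log\log N}\Big).
\]
\end{theorem}

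\begin{proof}
\textbf{Parameters.} Let
\[
K=\big\lfloor\tfrac12\log_2N\big\rfloor,\quad
\Lambda=8\lceil\sqrt K\rceil,\quad
J=1+\Big\lfloor\frac{\log(\kappa/296)}{\log\Lambda}\Big\rfloor,\quad
\eta=\frac{\sqrt K}{592}.
\]
Put $\ell_k=\Lambda^{k-1}$, $U=\ell_{J+1}$ and $B=\sqrt K\ell_J/2$. Then $J2^K\le N$ and $B\le\kappa\eta$. Since $\log\kappa\le(J+3)\log\Lambda$ and $\log\Lambda\le C\log\log N$, it suffices to prove $\gamma^2\ge JK/128$.

\medskip\noindent\textbf{Lines of inputs.} Time consists of one initial step followed by rounds $(k,h)$ in lexicographic order, with $1\le k\le J$ and $1\le h\le K$. The rounds with a given $k$ form \emph{stage $k$}.

Let $\mathcal A=\{\pm1\}^{J\times K}$, and let $e_a$, for $a\in\mathcal A$, be the standard basis of $\R^{\mathcal A}$. Let $\Theta=\{0,\dots,4U-1\}^{\mathcal A}$. For $\theta\in\Theta$, $a\in\mathcal A$ and $u\in[0,U]$, define an input sequence $z_{\theta,a}(u)$ as follows. The initial input is
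\[
(u,\ \theta+ue_a)\in\R\times\R^{\mathcal A}.
\]
The input at round $(k,h)$ is a symbol recording $\theta\bmod2\ell_k$ and all bits of $a$ that precede $(k,h)$. There is one further symbol $\dagger$. The symbols are encoded by points at mutual distance at least $2B$.

\medskip\noindent\textbf{Data.} Let $\mathcal U_k$ consist of the odd multiples of $\ell_k$ in $[0,U]$ at distance at least $\ell_{k+1}/4$ from $\ell_{k+1}\Z$. It has $U/(4\ell_k)$ elements.

There is one trajectory for each $(k,u,\theta,a)$ with $u\in\mathcal U_k$. Its input equals $z_{\theta,a}(u)$ through stage $k$ and is $\dagger$ afterward. Its output is $\ell_ka_{k,h}/2$ at round $(k,h)$ and zero outside stage $k$. There are at most $J2^K\le N$ output sequences, each of norm at most $B$.

To verify the gain, compare $(k,u,\theta,a)$ and $(k',u',\theta',a')$ at time $t$, where $k\le k'$. If their symbols have differed, the input distance is at least $2B$, which suffices. Otherwise there are two cases.
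\begin{itemize}
\item If $k<k'$, then $t$ is not later than stage $k$. The second output is still zero, and the first has norm at most $\sqrt K\ell_k/2\le\ell_{k+1}/4\le|u-u'|$.
\item If $k=k'$, the outputs can differ only in the last round of stage $k$ reached by time $t$, and then by $\ell_k$. In that event, $a\ne a'$ and $\theta\equiv\theta'\pmod{2\ell_k}$. Coordinate $a$ of the initial inputs then differs by an odd multiple of $\ell_k$.
\end{itemize}
Hence the data define a map of gain at most one.

\medskip\noindent\textbf{One interval.} Choose $(\theta,a)$ uniformly at random. Let $f_k(u)\in\R^K$ be the output of $G$ on $z_{\theta,a}(u)$ during stage $k$, and let $a_k=(a_{k,h})_{h\le K}$. For $u\in\mathcal U_k$, causality and the error bound give
\begin{equation}\label{eq:close}
|f_k(u)-\ell_ka_k/2|\le74\eta\le\sqrt K\ell_k/8 .
\end{equation}

Let $v=u-\ell_k$, which is a multiple of $2\ell_k$, and fix $h$. Pair $(\theta,a)$ with $(\theta',a')$, where $a'$ is $a$ with bit $(k,h)$ flipped and $\theta'=\theta+v(e_a-e_{a'})$. This pairing is an involution, and $\theta'\in\Theta$ with probability at least $9/16$.

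Paired inputs $z_{\theta,a}(v)$ and $z_{\theta',a'}(v)$ agree through round $(k,h)$. They give the same output at that round, although their bits are opposite. The squared distance of this output from $\ell_ka_{k,h}/2$, averaged over the pair, is at least $\ell_k^2/4$. Summing over $h$ gives
\[
\Ex|f_k(v)-\ell_ka_k/2|^2\ge\tfrac9{64}K\ell_k^2 .
\]
With \eqref{eq:close} and the triangle inequality, this implies $\Ex|f_k(u)-f_k(v)|^2\ge K\ell_k^2/16$. By Cauchy--Schwarz,
\[
\Ex\int_{u-\ell_k}^u|f_k'(\tau)|^2\,d\tau\ge K\ell_k/16 .
\]

\medskip\noindent\textbf{Conclusion.} The map $u\mapsto z_{\theta,a}(u)$ is $\sqrt2$-Lipschitz, so $\sum_k|f_k'|^2\le2\gamma^2$ almost everywhere. For each $k$, the intervals above are disjoint. Therefore,
\[
2\gamma^2U\ge\sum_{k=1}^J\frac U{4\ell_k}\cdot\frac{K\ell_k}{16}=\frac{JKU}{64}.\qedhere
\]
\end{proof}

\section{Particular Data Classes}\label{sec:other}

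Write $\omega(\kappa)=\sqrt{\log\kappa}\,(\log\log\kappa)^{3/2}$. Throughout this section, the data have gain at most one and the outputs have norm at most $B$.

\subsection{Finite Data Sets}

\begin{corollary}\label{co:n}
For $n\ge2$ and $0<\epsilon<1$, let $\Gamma(n,\epsilon)$ be the infimum of the $\gamma$ such that every set of at most $n$ trajectories, of any horizon and dimensions, is fitted within $\epsilon B$ by a $\gamma$-certified recurrent network. Then
\[
(1-\epsilon)\sqrt{\lfloor\log_2n\rfloor/2}\ \le\ \Gamma(n,\epsilon)\ \le\ C\,\omega(74/\epsilon)\sqrt{\log n}.
\]
The same bounds hold if arbitrary maps of gain at most $\gamma$ on the whole space are allowed.
\end{corollary}

\begin{proof}
Use Proposition~\ref{pr:single}, and Theorem~\ref{th:main} with $N=n$ and $\eta=\epsilon B/74$.
\end{proof}

\subsection{Token Sequences}

When the input values are separated, the error can be made arbitrarily small at a fixed gain.

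\begin{corollary}
Suppose that the entries of $n\ge2$ input sequences lie in an alphabet whose elements are at mutual distance at least $\delta$. The data can be fitted to any precision by $\gamma$-certified recurrent networks with
\[
\gamma\le C\,\omega(\max\{16,B/\delta\})\sqrt{\log n}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{pr:main} and Lemma~\ref{lm:dual} with $\eta=\min\{\delta,B/16\}$. They give $g$ with a storage $s$ of some gain $\gamma_0$, and a residual $e=y-g$ with $\sum_t|e_t(i)|^2\le\rho^2$, where $\rho=73\eta$. Both $y_t(i)$ and $g_t(i)$ depend only on the input prefix through time $t$.

Let $s'_t(i)$ have one coordinate for each prefix. Its only nonzero entry is in the coordinate of the length-$t$ prefix of $x^i$, and equals
\[
\Big(2\rho^2-2\sum_{u\le t}|e_u(i)|^2\Big)^{1/2}.
\]
If two prefixes agree through time $t$, then $\Delta s'_t=0$ and $\Delta e_t=0$. If they differed before time $t$, then $|\Delta s'_t|^2+|\Delta e_t|^2\le|\Delta s'_{t-1}|^2$. If they first differ at time $t$, the left side is at most $4\rho^2\le146^2|\Delta x_t|^2$.

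Thus $\sqrt2(s,s')$ is a storage for $y=g+e$ with squared gain $2\gamma_0^2+2\cdot146^2$. Lemma~\ref{lm:net} completes the proof.
\end{proof}

\subsection{Low-Dimensional Inputs and Sparse Outputs}

Since $F$ is $1$-Lipschitz, an $\eta$-net of $S$ maps to an $\eta$-net of $F(S)$. If the inputs have intrinsic dimension $k$, in the sense that $S$ has an $\eta$-net of size $\kappa^{O(k)}$ with $\kappa=B/\eta$, then gain $O(\sqrt{k\log\kappa}\,\omega(\kappa))$ suffices for error $74\eta$.

Structure in the outputs alone is also enough. Suppose that the outputs are scalar and that each sequence has at most $k$ nonzero entries, as in event detection. Covering each possible support separately gives $N\le(3T\kappa)^k$. Gain $O(\sqrt{k\log(3T\kappa)}\,\omega(\kappa))$ then suffices on every bounded input set. In both settings, Proposition~\ref{pr:single} with $K=k$ shows that the factor $\sqrt k$ is necessary.

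\section{Limitations}

The bounds of Theorems~\ref{th:main} and~\ref{th:multi} differ by a factor $O(\sqrt{\log\log N}\,(\log\log\kappa)^{3/2})$. For $n$ arbitrary real-valued trajectories, we obtain the sharp order at each fixed relative accuracy, but we do not determine it for exact interpolation. The lower bounds use data given on a subset of the input space, and do not show sharpness for targets that have gain one everywhere.

The constants are large and have not been optimized. For finite data, the storage is the solution of an SDP of polynomial size, but the size of the ReLU cell is not controlled. The results concern approximation and give no guarantee for gradient-based training.

\section{Conclusion}

We determined, up to doubly logarithmic factors, the gain that a recurrent network needs in the worst case to approximate sequence data of gain one. It is the square root of the output entropy times the logarithm of the inverse relative accuracy, whatever the horizon and dimensions. Recurrent ReLU networks with spectrally bounded weights attain this rate, and no causal model improves on it by more than those factors. Exact interpolation and efficient cell constructions remain open.

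\end{document}
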